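# Inverse Learning of the Altruism Distribution from Aggregate Data in Mixed-Individual Mean Field Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regulator of a common resource needs to know how altruistic its users are, yet people differ and the available records are often aggregate. In mixed-individual mean field games, one altruism level and one labor cost, shared by all agents, are known to be recoverable from the equilibrium feedback law. We let altruism follow an arbitrary distribution and observe no individual agent. If the common labor cost is known, the population mean along a single equilibrium determines the whole distribution through an explicit formula. If it is unknown, the mean and the variance determine both. The horizon and the signs of the drift coefficients are arbitrary. For $k$ altruism levels, $2k-1$ readings of the mean are necessary and sufficient. From the empirical mean of $N$ agents, the minimax Wasserstein error has order $N^{-1/(8k-6)}$ for $k$ levels and $\log\log N/\log N$ in general. We also treat heterogeneous labor costs and vector-valued states.

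## I. Introduction

Mean field games (MFGs) [1], [2] describe large populations whose members ignore their own effect on the aggregate, while in mean field control they account for it fully. The interpolated games of [3] and the mixed-individual MFGs (MI-MFGs) of [4], [5] lie in between. There, an agent gives weight $\lambda$ to the population and weight $1-\lambda$, her altruism level, to the law of her own state.

Designing incentives for such agents requires learning their preferences. Cao, Dayanıklı and Shi [6, Theorem 3] proved that, in a scalar linear-quadratic MI-MFG with identical agents, the equilibrium feedback law determines $\lambda$. When both drift coefficients are positive, it also determines the labor cost $c_\alpha$. They leave open aggregate observations, heterogeneous populations, vector-valued states and finite-sample guarantees. The first two are hard to combine: the unknown becomes a probability measure, the data are one curve, and the map between them is nonlinear because every type reacts to all the others.

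The closest other work is by Lambrecht and Laurière [7], who study homogeneous linear-quadratic MFGs with known dynamics and volatility. They recover the feedback gain from covariance trajectories and then the interaction cost from mean trajectories, an order that we follow. With a single type, the game of [6] has the same equilibrium equations as theirs, so [7] already gives well-posedness for all horizons and identification from full moment trajectories in that case. Liao et al. [8] obtain minimax rates for finitely many reward parameters in finite-state MFGs from state-action data. Ren et al. [9] recover costs for finitely many labelled populations, and ensemble observability [10] concerns systems that do not interact. None of these results identifies a distribution of interacting types from their mean. For ordinary mixtures, the rates $N^{-1/(4k-2)}$ and $\log\log N/\log N$ are known from [11], [12], and our error analysis borrows the strategy of comparing moments from [12].

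Our main tool is the classical exponential, or Markov–Krein, representation of a Stieltjes transform [13], [14]; see [15] for other quantitative continuity results on it. The new observation is that the equilibrium mean reveals the *phase*, on the imaginary axis, of the Stieltjes transform of the altruism distribution. The transform is then recovered from its phase as in Bode's relation for minimum-phase systems [16].

This paper makes three contributions. First, we solve the game with an arbitrary type distribution on any horizon. Second, we strengthen [6, Theorem 3] to the identification of an entire altruism distribution from aggregate data (Theorem 2), and we determine what survives with heterogeneous costs and in higher dimensions. Third, we prove matching upper and lower bounds on the error of learning that distribution from an empirical mean (Theorem 3).

Section II states the model, and Section III contains the equilibrium and identifiability results. Section IV gives the estimators and their error bounds. Section V concludes.

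## II. Model

### A. Mixed-Individual Mean Field Game with Heterogeneous Agents

Fix $T>0$. The state of an agent satisfies
$$dX_t=(b_\alpha\alpha_t+b_xX_t)\,dt+\sigma\,dW_t,\qquad X_0=\xi\sim\mu_0, \tag{1}$$
where $\sigma>0$ and $\xi$ is independent of the Brownian motion $W$, with mean $\bar\mu_0$ and variance $\sigma_0^2<\infty$. Controls are progressively measurable and square integrable. The optimal ones turn out to be affine feedbacks, so the feedback class used in [6] gives the same equilibrium.

Each agent has a type $(c_\alpha,\theta)$, where $\theta=1-\lambda$ is her altruism level. Types are independent of $(\xi,W)$, and their law $\Pi$ has compact support in $(0,\infty)\times[0,1]$. Given a continuous population mean $\bar x$, an agent minimizes
$$J(\alpha;\bar x)=\frac12\,\mathbb E\int_0^T\Big[c_\alpha\alpha_t^2+c_xX_t^2+c_\mu\big((1-\theta)\bar x_t+\theta m_t\big)^2\Big]dt,\qquad m_t=\mathbb E X_t. \tag{2}$$
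Here $c_x,c_\mu>0$, and the expectations are taken with her type fixed.

**Definition 1.** A mixed-individual mean field Nash equilibrium (MI-MFNE) consists of a path $\bar x$ and a control for each type such that each control minimizes (2) and $\bar x_t=\int m_t\,d\Pi$ for all $t$.

When $\Pi$ is a point mass, this is the game of [6].

### B. Regulator versus Individual Agents

The regulator knows $T,b_x,b_\alpha,c_x,c_\mu$, while types are private. She observes the population mean $\bar x_t$ and possibly the variance $V_t$ of the state across the whole population. Throughout we assume
$$b_\alpha\ne0,\qquad \bar\mu_0\ne0.$$
These conditions are necessary. If $b_\alpha=0$, all optimal controls vanish. If $\bar\mu_0=0$, equations (7) and (8) below give $m=0$ for every type. In both cases altruism has no effect on behavior.

We say that the labor cost is *common* if $\Pi=\delta_{c_\alpha}\otimes\nu$, and we call $\nu$ the altruism distribution. Let $\mathcal P$ be the set of probability measures on $[0,1]$, with the 1-Wasserstein distance $\mathcal W_1$. Let $\mathcal P_k$ consist of those supported on at most $k$ points. We write $\gamma=b_\alpha^2/c_\alpha$, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(0,T)$.

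## III. Method and Results

### A. Analysis of the Heterogeneous MI-MFG

For $p>0$ and $r=\sqrt{b_x^2+p}$, set
$$y(\tau;p)=\cosh r\tau-\frac{b_x}{r}\sinh r\tau>0,\qquad \phi_t(p)=\frac{y(T-t;p)}{y(T;p)}. \tag{3}$$
The function $\beta_t(p)=\dot\phi_t(p)/\phi_t(p)$ solves
$$\dot\beta=b_x^2+p-\beta^2,\qquad \beta_T=b_x. \tag{4}$$
Without an argument, $\beta_t$ means $\beta_t(\gamma c_x)$.

Let $Lu=-\ddot u+b_x^2u$ on $\{u\in H^2(0,T):u_0=0,\ \dot u_T=b_xu_T\}$. This is a regular self-adjoint Sturm–Liouville operator, and $\langle Lu,u\rangle=\|\dot u-b_xu\|^2$. It therefore has eigenvalues $0<\ell_1<\ell_2<\cdots\to\infty$ and an orthonormal eigenbasis $(e_j)$. Put $d_j=\bar\mu_0\dot e_j(0)$. This number is nonzero, because $e_j(0)=0$ and $e_j\not\equiv0$.

**Theorem 1 (Characterization of the MI-MFNE).** *For every $T$ and $\Pi$ there is a unique MI-MFNE. The state of an agent of type $(c_\alpha,\theta)$ is $X=m+Y$, where*
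$$dY_t=\beta_tY_t\,dt+\sigma\,dW_t,\qquad Y_0=\xi-\bar\mu_0, \tag{5}$$
$$\ddot m=(b_x^2+p)m+w\bar x,\qquad m_0=\bar\mu_0,\quad \dot m_T=b_xm_T, \tag{6}$$
*with $p=\gamma(c_x+c_\mu\theta^2)$ and $w=\gamma c_\mu\theta(1-\theta)$.*

*Proof.* As is usual in mean field linear-quadratic control [17], split the control and the state into means and centered parts. The cost splits accordingly. The centered part is a standard regulator problem with weights $c_\alpha,c_x$. Its unique optimal control is centered and yields (5). Twice the mean part equals
$$\int_0^T\Big[\gamma^{-1}(\dot m-b_xm)^2+c_xm^2+c_\mu\big((1-\theta)\bar x+\theta m\big)^2\Big]dt.$$
This functional is strictly convex and its Euler–Lagrange system is (6). For any $\bar x\in L^2$, the solution is $m=\bar\mu_0\phi(p)-w(L+p)^{-1}\bar x$.

Multiplying (6) by $e_j$ and integrating by parts gives
$$(\ell_j+p)\langle m,e_j\rangle+w\langle\bar x,e_j\rangle=d_j. \tag{7}$$
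Thus $\bar x=\int m\,d\Pi$ if and only if, for every $j$,
$$\langle\bar x,e_j\rangle=d_j\,\frac{\int(\ell_j+p)^{-1}d\Pi}{1+\int w(\ell_j+p)^{-1}d\Pi}. \tag{8}$$
The same integration by parts shows that $d_j/\ell_j=\langle\bar\mu_0e^{b_x\cdot},e_j\rangle$, so this sequence is square summable. It dominates the right side of (8) in absolute value. Hence (8) defines a unique $\bar x\in L^2$. This path lies in $H^2$, since it equals $\int m\,d\Pi$. ∎

Suppose now that the labor cost is common, and define
$$A(s)=\int\frac{\nu(d\theta)}{s+\theta^2},\quad B(s)=\int\frac{\theta\,\nu(d\theta)}{s+\theta^2},\quad F=\frac{A}{sA+B},\quad G(z)=\int\frac{\nu(d\theta)}{z+\theta}. \tag{9}$$
Then (8) reads
$$\langle\bar x,e_j\rangle=\frac{d_j}{\gamma c_\mu}F(s_j),\qquad s_j=\frac{\ell_j+\gamma c_x}{\gamma c_\mu}. \tag{10}$$

We use the following form of the Nevanlinna representation and Stieltjes inversion [13, Appendix].

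**(N)** Let $h$ be analytic on $\mathbb C\setminus[-1,0]$, real on $\mathbb R\setminus[-1,0]$ and zero at infinity, with $\operatorname{Im}h\le0$ in the upper half-plane. Then $h(z)=\int(z+x)^{-1}\varrho(dx)$ for a unique positive measure $\varrho$ on $[0,1]$, whose mass is $\lim_{z\to\infty}zh(z)$. If also $\operatorname{Im}h\ge-\pi$ in the upper half-plane, then $\varrho$ has a density with values in $[0,1]$.

**Proposition 1 (Mixture and phase representations).** *Let the labor cost be common, and put $p_\kappa=\gamma(c_x+c_\mu\kappa)$.*

*1) There is $\rho\in\mathcal P$, depending only on $\nu$, such that*
$$F(s)=\int\frac{\rho(d\kappa)}{s+\kappa},\qquad \bar x_t=\bar\mu_0\int\phi_t(p_\kappa)\,\rho(d\kappa). \tag{11}$$
*If $\nu\in\mathcal P_k$, then $\rho\in\mathcal P_k$.*

*2) There is a measurable $\eta:[0,1]\to[0,1]$ such that*
$$zG(z)=\exp\Big(-\int_0^1\frac{\eta(x)}{z+x}\,dx\Big), \tag{12}$$
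$$\Phi(\omega):=\int_0^1\frac{\omega\,\eta(x)}{\omega^2+x^2}\,dx=\arctan\Big(\frac1{\omega F(\omega^2)}-\omega\Big),\qquad\omega>0. \tag{13}$$

*3) The paths $\bar x$ and $V$ extend to entire functions. They depend continuously on $(\nu,c_\alpha,\sigma,\bar\mu_0,\sigma_0^2)$, locally uniformly on $\mathbb C$.*

*Proof.* 1) If $\operatorname{Im}s>0$, then $\operatorname{Im}A<0$, and symmetrization gives
$$\operatorname{Im}(B\bar A)=\frac{\operatorname{Im}s}{2}\iint\frac{(\theta-\theta')(\theta^2-\theta'^2)}{|s+\theta^2|^2|s+\theta'^2|^2}\,\nu(d\theta)\nu(d\theta')\ge0.$$
So $1/F=s+B/A$ has positive imaginary part. For real $s\notin[-1,0]$, we have $sA+B=\int\frac{s+\theta}{s+\theta^2}d\nu>0$. Also $sF(s)\to1$ at infinity. Hence (N) provides $\rho$.

The $j$-th coefficient of $\bar\mu_0\phi(p_\kappa)$ is $d_j/(\ell_j+p_\kappa)$, so (10) gives the formula for $\bar x$. If $\nu\in\mathcal P_k$, then $F$ is rational with a denominator of degree at most $k$, and therefore $\rho\in\mathcal P_k$.

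2) The function $zG(z)=\int\frac z{z+\theta}d\nu$ is positive on $\mathbb R\setminus[-1,0]$ and tends to $1$ at infinity. Either it is identically $1$ or it maps the upper half-plane into itself. Applying (N) to $-\log(zG)$ gives (12). On the imaginary axis,
$$i\omega G(i\omega)=\omega^2A(\omega^2)+i\omega B(\omega^2).$$
The argument of this number is $\arctan(B/(\omega A))$, which is the right side of (13). By (12), it is also the left side.

3) The function $F$ depends continuously on $\nu$ at each point, so $\rho$ does too, by compactness of $\mathcal P$. The claim for $\bar x$ follows from (11). The formula for $m$ in the proof of Theorem 1 shows that $\dot m_0$ is jointly continuous in $\theta$ and the parameters. Solving (6) as an initial value problem on $\mathbb C$ gives the claim for $m$, uniformly in $\theta$. Finally, with $r=\sqrt{b_x^2+\gamma c_x}$,
$$V_t=v_t+\int(m_t-\bar x_t)^2d\nu,\qquad v_t:=\mathbb EY_t^2=\sigma_0^2\phi_t(\gamma c_x)^2+\sigma^2\phi_t(\gamma c_x)\frac{\sinh rt}{r}. \tag{14}$$
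The last expression is verified from $\dot v=2\beta v+\sigma^2$. ∎

*Remark III.1.* If $\nu=\delta_\theta$, then $\rho=\delta_\theta$. Thus (11) says that the mean looks like an average over separate homogeneous populations. The levels in that average are generally not the true ones. For example, $\nu=\frac12\delta_0+\frac12\delta_{1/2}$ gives $\rho=\frac13\delta_0+\frac23\delta_{3/8}$. Identity (13) undoes this distortion.

### B. Inverse Learning for the Altruism Distribution and the Labor Cost

The following is our main result.

**Theorem 2 (Identifiability from aggregates).** *Let the labor cost be common. Let $T>0$, $b_x\in\mathbb R$ and $\nu\in\mathcal P$ be arbitrary, and let $\mathcal T\subset[0,T]$ be any infinite set.*

*1) If $c_\alpha$ is known, then $(\bar x_t)_{t\in\mathcal T}$ determines $\nu$. It determines $F$ through (10), and for $z>0$,*
$$\int\frac{\nu(d\theta)}{z+\theta}=\frac1z\exp\left\{-\frac2\pi\int_0^\infty\frac{\omega}{\omega^2+z^2}\arctan\Big(\frac1{\omega F(\omega^2)}-\omega\Big)d\omega\right\}. \tag{15}$$

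*2) If $c_\alpha$, $\sigma$ and $\mu_0$ are all unknown, then $(\bar x_t,V_t)_{t\in\mathcal T}$ determines $(c_\alpha,\sigma,\nu)$. Explicitly,*
$$\sigma^2=V'_T-2b_xV_T,\qquad c_\alpha=\frac{4b_\alpha^2c_x\sigma^2}{V'''_T-4b_xV''_T+4b_x^2V'_T}. \tag{16}$$

*3) If $c_\alpha$ and $\bar\mu_0$ are known, the values of $\bar x$ at any $2k-1$ distinct times in $(0,T]$ distinguish all members of $\mathcal P_k$. No set of $2k-2$ times does.*

*4) If $\nu=\delta_{1-\lambda}$ and $\sigma,\bar\mu_0,\sigma_0^2$ are known, the two numbers $(\bar x_t,V_t)$ at any one time $t\in(0,T]$ determine $(c_\alpha,\lambda)$.*

*Proof.* 1) The set $\mathcal T$ has an accumulation point and $\bar x$ is entire, so the data determine $\bar x$ and $\bar\mu_0=\bar x_0$. Since $d_j\neq0$, (10) determines every $F(s_j)$. The function $F$ is analytic at infinity and $s_j\to\infty$, so $F$ is determined. For $x,z>0$,
$$\frac1{z+x}=\frac2\pi\int_0^\infty\frac{\omega}{\omega^2+z^2}\,\frac{\omega}{\omega^2+x^2}\,d\omega.$$
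Inserting this in (12) and using (13) proves (15). A measure is determined by its Stieltjes transform, so $\nu$ is determined.

2) By analyticity and part 1, it suffices to prove (16). Put $\mathcal Df=f'''-4b_xf''+4b_x^2f'$. We treat the two terms of (14) in turn.

Let $u=m-\bar x$. The terminal condition in (6) and its average give $u'_T=b_xu_T$. Differentiating the equation in (6) and its average gives $u'''_T=b_xu''_T$. At time $T$, the function $S=u^2$ therefore satisfies
$$S'=2b_xu^2,\qquad S''=2b_x^2u^2+2uu'',\qquad S'''=8b_xuu''.$$
Hence $S'-2b_xS=\mathcal DS=0$ at $T$, whatever the type.

Next, let $Z=v'-2b_xv=2(\beta-b_x)v+\sigma^2$. From (4), we have $\beta_T=b_x$, $\beta'_T=\gamma c_x$ and $\beta''_T=-2b_x\gamma c_x$. Thus
$$Z_T=\sigma^2,\qquad Z'_T=2\gamma c_xv_T,\qquad Z''_T=4\gamma c_x(b_xv_T+\sigma^2).$$
It follows that $(\mathcal DV)_T=Z''_T-2b_xZ'_T=4\gamma c_x\sigma^2$, which proves (16).

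3) We first show, by a classical Sturm argument, that $f=\sum_{i=1}^na_iy_i$ has at most $n-1$ zeros in $[0,T]$, where $y_i=y(\cdot\,;p^{(i)})$, the $p^{(i)}$ are distinct and all $a_i\ne0$. For $n=1$ this holds because $y_1>0$. Suppose that $n\ge2$ and $f$ has $n$ zeros. By Rolle's theorem,
$$Q=f'y_1-fy_1'=y_1^2(f/y_1)'$$
has $n-1$ zeros in $(0,T)$. It also vanishes at $0$, since $y_i'(0)=-b_xy_i(0)$. So $Q'=y_1\sum_{i\ge2}a_i(p^{(i)}-p^{(1)})y_i$ has $n-1$ zeros, contrary to the induction hypothesis.

Now let $\nu_1,\nu_2\in\mathcal P_k$ give the same readings. By (11), $\bar x^1_{T-\tau}-\bar x^2_{T-\tau}$ is a combination of at most $2k$ such functions. Counting $\tau=T$, it has $2k$ zeros. Hence $\rho_1=\rho_2$, and (15) gives $\nu_1=\nu_2$.

Conversely, the laws with exactly $k$ atoms, all in $(0,1)$, are parametrized by an open subset of $\mathbb R^{2k-1}$. By invariance of domain, no continuous map from this set to $\mathbb R^{2k-2}$ is injective.

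4) Differentiating (4) in $p$ gives $\partial_p\beta_s(p)=-\int_s^T\exp(2\int_s^u\beta(p))\,du<0$ for $s<T$. So
$$V_t=\sigma_0^2e^{2\int_0^t\beta}+\sigma^2\int_0^te^{2\int_s^t\beta}ds$$
is strictly decreasing in $\gamma$, and it determines $c_\alpha$. Likewise $\bar x_t/\bar\mu_0=\exp\int_0^t\beta_s(p_\theta)\,ds$ is strictly decreasing in $\theta$. ∎

*Remark III.2.* A feedback law generates $(\bar x,V)$ through (1). Theorem 2 therefore contains the identifiability assertions of [6, Theorem 3], without the condition $b_x,b_\alpha>0$. The variance cannot be dropped from part 2: for $\nu=\delta_\theta$, the mean depends on the type only through $(c_x+c_\mu\theta)/c_\alpha$.

### C. Heterogeneous Labor Costs and Higher Dimensions

If the labor cost also varies, the two aggregates no longer suffice. Individual states do, even with no record of actions.

**Proposition 2.** *There are two distinct finitely supported laws $\Pi$ with the same $(\bar x,V)$. However, the law of the state path of a randomly chosen agent always determines $\Pi$.*

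*Proof.* Choose five distinct $\gamma_i$ so close together that the intervals $[\gamma_ic_x,\gamma_i(c_x+c_\mu)]$ share three points $p^{(1)},p^{(2)},p^{(3)}$. Each pair $(\gamma_i,p^{(j)})$ specifies a type, with coefficient $w_{ij}$ in (6). The 14 linear equations
$$\sum_ja_{ij}=0\quad(i\le5),\qquad \sum_ia_{ij}w_{ij}^{\,l}=0\quad(j\le3,\ l=0,1,2)$$
in 15 unknowns have a nonzero solution. Its positive and negative parts have equal mass. Normalize them to obtain $\Pi^+$ and $\Pi^-$.

Let $\bar x$ be the equilibrium mean for $\Pi^+$. The best response $m$ to $\bar x$ is affine in $w$ for fixed $p$, and $v$ depends only on $\gamma$. So $m$, $m^2$ and $v$ have equal integrals under $\Pi^+$ and $\Pi^-$. Thus $\bar x$ is also the equilibrium mean for $\Pi^-$, and the variances agree.

For the second claim, let $\Pi_1,\Pi_2$ give the same path law. They then share $\sigma$, $\mu_0$ and $\bar x$, and hence the dynamics of each type. Put $P=b_x-\beta$, $q=\beta m-\dot m$ and $\chi=(1-\theta)\bar x+\theta m$. The equilibrium drift is $b_xX-(PX+q)$. Equations (4) and (6) give
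$$\dot P=P^2-2b_xP-\gamma c_x,\qquad \dot q=-\beta q-\gamma c_\mu\theta\chi,\qquad P_T=q_T=0.$$
Apply Girsanov's theorem, and Itô's formula to $PX^2/2+qX$. The path density of a type relative to the uncontrolled process is then
$$K(X_0)\exp\Big(-\frac{\gamma c_x}{2\sigma^2}\|X\|^2-\frac{\gamma c_\mu\theta}{\sigma^2}\langle\chi,X\rangle\Big),$$
where $K>0$ is jointly continuous in $X_0$ and the type.

The two mixtures of these densities are continuous. They agree on the support of the uncontrolled law, which contains every continuous path from a fixed $x_0\in\operatorname{supp}\mu_0$. Such paths are dense in $L^2$. With $\Lambda=K(x_0)(\Pi_1-\Pi_2)$, it follows that
$$\Psi(a,f):=\int e^{-a\gamma-\gamma\theta\langle\chi,f\rangle}d\Lambda$$
vanishes whenever $f\in L^2$ and $a=c\|f\|^2$, where $c=c_x\sigma^2/(2c_\mu^2)$.

Replace $f$ by $f+ue_j$ with $u\in\mathbb R$, and let $j\to\infty$. Dominated convergence gives $\Psi(c\|f\|^2+cu^2,f)=0$. Since $\Psi$ is entire in $a$, it vanishes identically. Finally, take $f=a'h^{-1}\mathbf 1_{[0,h]}$ and let $h\downarrow0$. As $\chi_0=\bar\mu_0$, we obtain $\int e^{-a\gamma-a'\bar\mu_0\gamma\theta}d\Lambda=0$ for all $a,a'$. The pair $(\gamma,\gamma\theta)$ determines the type, so $\Lambda=0$ and $\Pi_1=\Pi_2$. ∎

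Next, let the state lie in $\mathbb R^d$, with drift $\mathsf AX+\mathsf B\alpha$, a constant diffusion matrix, and running cost
$$\alpha^\top\mathsf R\alpha+X^\top\mathsf QX+\big|\mathsf C\big((1-\theta)\bar x+\theta m\big)\big|^2,\qquad \mathsf R\succ0,\quad \mathsf Q\succeq0.$$
These five matrices and $\bar\mu_0$ are known, and $\theta\sim\nu$.

A mean control $u$ produces the mean state $e^{\mathsf At}\bar\mu_0+(\Gamma u)_t$, where $(\Gamma u)_t=\int_0^te^{\mathsf A(t-s)}\mathsf Bu_s\,ds$. Give the controls the Hilbert norm $\|u\|_*^2=\langle u,\mathsf Ru\rangle+\langle\Gamma u,\mathsf Q\Gamma u\rangle$, and let $\mathcal K=\mathsf C\Gamma$, a compact operator into $L^2$. Let $u^\circ$ and $m^\circ$ be the optimal mean control and state for $\theta=0$, and put $h^\circ=\mathsf Cm^\circ$. Let $n_*\le\infty$ count the distinct positive eigenvalues of $\mathcal K\mathcal K^*$ whose eigenspaces are not orthogonal to $h^\circ$. This number does not depend on $\nu$.

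**Proposition 3.** *The equilibrium exists and is unique. Its mean path distinguishes all members of $\mathcal P_k$ if and only if $n_*\ge2k-1$, and all members of $\mathcal P$ if and only if $n_*=\infty$. The latter holds whenever $\mathsf{CB}$ has full row rank and $\mathsf C\bar\mu_0\neq0$.*

*Proof.* The centered problem is again a standard regulator problem that does not involve $\theta$. Put $\bar h=\mathsf C\bar x$ and $h=h^\circ+\mathcal K(u-u^\circ)$. The mean control minimizes $\|u-u^\circ\|_*^2+\|(1-\theta)\bar h+\theta h\|^2$, so
$$u-u^\circ=-\theta\,\mathcal K^*\big((1-\theta)\bar h+\theta h\big).$$
On the eigenspace of $\mathcal K\mathcal K^*$ with eigenvalue $1/s$, this gives $(s+\theta^2)h=sh^\circ-\theta(1-\theta)\bar h$. Consistency there means $\bar h=sF(s)h^\circ$. On the kernel it means $\bar h=h^\circ$. Since $0<sF(s)\le1$, these equations define a unique $\bar h\in L^2$, and hence a unique equilibrium.

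The average of $u-u^\circ$ is orthogonal to $\ker\mathcal K$, and $\mathcal K$ maps it to $\bar h-h^\circ$. So $\bar h$ determines $\bar x$. Observing $\bar x$ is therefore equivalent to observing $F$ at $n_*$ known positive points.

If $n_*=\infty$, these points tend to infinity and determine $F$. For two laws in $\mathcal P_k$, (11) shows that $F_1-F_2$ is rational with a numerator of degree at most $2k-2$, so $2k-1$ points suffice. In both cases (15) recovers $\nu$. Necessity follows from invariance of domain as before.

If $\mathsf{CB}$ has a right inverse $\mathsf J$, then $v\mapsto\frac d{dt}\mathcal K\mathsf Jv$ is the identity plus a Volterra operator, and so is invertible on $L^2$. The range of $\mathcal K$ is thus the dense subspace of $H^1$ functions vanishing at $0$. Hence $\mathcal K\mathcal K^*$ is injective and its eigenfunctions vanish at $0$. A finite $n_*$ would force $\mathsf C\bar\mu_0=h^\circ_0=0$. ∎

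## IV. Learning Algorithm and Results

We return to the scalar game with a common labor cost and ask how accurately finitely many agents reveal $\nu$.

### A. Algorithm Setting

Let $X^{(1)},\dots,X^{(N)}$ be independent agents playing the MI-MFNE, each with her own altruism level drawn from $\nu$. Assume a fixed bound on $\mathbb E\xi^4$. On the grid $\mathbb T=\{iT/N_T:0\le i\le N_T\}$, with $N_T\ge\sqrt N$, the regulator records only
$$\tilde X_t=\frac1N\sum_iX^{(i)}_t\qquad\text{and possibly}\qquad\tilde V_t=\frac1N\sum_i\big(X_t^{(i)}-\tilde X_t\big)^2.$$
Write $\|f\|_{\mathbb T}^2=|\mathbb T|^{-1}\sum_{t\in\mathbb T}f_t^2$.

### B. Inverse Learning Procedure

*a) Learning $\nu$ when $c_\alpha$ and $\bar\mu_0$ are given.* Fix the class $\mathcal C=\mathcal P_k$ or $\mathcal C=\mathcal P$. Choose $\hat\nu\in\mathcal C$ whose equilibrium mean minimizes $\|\bar x-\tilde X\|_{\mathbb T}$.

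*b) Jointly learning $\nu$ and $c_\alpha$.* Suppose that $(c_\alpha,\sigma,\bar\mu_0,\sigma_0^2)$ lies in a known compact set $\mathcal Z\subset(0,\infty)^2\times(\mathbb R\setminus\{0\})\times[0,\infty)$. Minimize $\|\bar x-\tilde X\|_{\mathbb T}+\|V-\tilde V\|_{\mathbb T}$ over $\mathcal P\times\mathcal Z$.

By Proposition 1, both procedures minimize a continuous function on a compact metric space, so measurable minimizers exist.

### C. Error Bounds

Below, $C$ and $c$ denote positive constants that may depend on $k$ and the fixed model data, but not on $\nu$ or $N$. For $\nu_1,\nu_2\in\mathcal P$, we write
$$\Delta=\bar x^1-\bar x^2,\qquad g=\eta_1-\eta_2,\qquad g_j=\int_0^1x^jg(x)\,dx.$$
We first pass from $\eta$ back to $\nu$.

**Lemma 1.** *There is $\bar\nu\in\mathcal P$ such that, for every entire $f$,*
$$\int f\,d(\nu_1-\nu_2)=\int_0^1\psi g\,dx,\qquad \psi(x)=\int\!\!\int_0^1f'\big(\theta+u(x-\theta)\big)\,du\,\bar\nu(d\theta). \tag{17}$$
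*In particular, $\mathcal W_1(\nu_1,\nu_2)\le\|g\|_{L^1}$.*

*Proof.* For $a\in[0,1]$, define $G^a$ by (12) with $\eta_2+ag$ in place of $\eta$. In the upper half-plane, its argument is $a\arg G_1+(1-a)\arg G_2\in(-\pi,0)$. By (N), it is the Stieltjes transform of some $\nu^a\in\mathcal P$. We have
$$\int f\,d\nu^a=\frac1{2\pi i}\oint_{|z|=2}f(-z)G^a(z)\,dz,\qquad \partial_aG^a(z)=-G^a(z)\int_0^1\frac{g(x)}{z+x}\,dx.$$
Computing the residues at $-\theta$ and $-x$ gives
$$\frac d{da}\int f\,d\nu^a=\iint\frac{f(x)-f(\theta)}{x-\theta}\,g(x)\,dx\,\nu^a(d\theta).$$
Integrating in $a$ proves (17) with $\bar\nu=\int_0^1\nu^a\,da$. For the last claim, use Kantorovich duality and approximate a 1-Lipschitz function by its Bernstein polynomials, which are 1-Lipschitz on $[0,1]$. ∎

**Proposition 4 (Stability).** *Let two games share $c_\alpha$ and $\bar\mu_0$, and let $\|\Delta\|\le\varepsilon$ with $\varepsilon$ sufficiently small. Then*
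$$\mathcal W_1(\nu_1,\nu_2)\le C\,\frac{\log\log(1/\varepsilon)}{\log(1/\varepsilon)},$$
*uniformly over $\mathcal Z$. If $\nu_1,\nu_2\in\mathcal P_k$, then $\mathcal W_1(\nu_1,\nu_2)\le C\varepsilon^{1/(4k-3)}$.*

*Proof.* **Step 1: $F$ controls the even moments of $g$.** For $S\ge9$, let $D(S)=\max_{|s|=S}|sF_1(s)-sF_2(s)|$. By (11), $|sF_i(s)-1|\le1/(|s|-1)$. Hence the argument of the arctangent in (13) has modulus at most $3/7$ for all complex $|\omega|\ge3$. So (13) extends analytically to that region, and there $|\Phi_1-\Phi_2|\le2|\omega|D(|\omega|^2)$. Since $\Phi_1-\Phi_2=\sum_j(-1)^jg_{2j}\,\omega^{-2j-1}$, Cauchy's estimate gives
$$|g_{2j}|\le2S^{j+1}D(S). \tag{18}$$

**Step 2: Finitely many levels.** Let $\nu_1,\nu_2\in\mathcal P_k$. Then $F_1-F_2=P/Q$, where $Q$ is a product of $2k$ factors $s+\kappa$ with $\kappa\in[0,1]$, and $\deg P\le2k-2$. By (10), $|P(s_j)|\le C\varepsilon$ for $j\le2k-1$. Lagrange interpolation gives $D(9)\le C\varepsilon$. Thus (18) yields $|g_{2j}|\le C\varepsilon$ for $j\le2k-2$.

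Let $\theta_1<\dots<\theta_l$ be the atoms of $\nu_1$. After exchanging the laws if necessary, $\nu_2$ has no atom above $\theta_l$. The zeros $-\zeta_i$ of $G_1$ interlace its poles, with $\theta_i<\zeta_i<\theta_{i+1}$. Setting $\zeta_0=0$, we get
$$zG_1(z)=\prod_{i=1}^l\frac{z+\zeta_{i-1}}{z+\theta_i},\qquad\text{so}\qquad\eta_1=\mathbf 1_{\bigcup_i[\zeta_{i-1},\theta_i]}.$$
The same description of $\eta_2$ shows that $g=0$ above $\theta_l$. Also $g\ge0$ where $\eta_1=1$, and $g\le0$ where $\eta_1=0$. Therefore the even polynomial
$$P_*(x)=\prod_{i<l}(x^2-\theta_i^2)(x^2-\zeta_i^2)$$
satisfies $P_*g\ge0$. It has bounded coefficients and degree at most $4k-4$, so $\int_0^1|P_*||g|=\int_0^1P_*g\le C\varepsilon$.

Let $0<h\le1$. At distance at least $h$ from its roots, $|P_*|\ge h^{4k-4}$. Since $|g|\le1$,
$$\|g\|_{L^1}\le Ch+C\varepsilon h^{-(4k-4)}.$$
Taking $h=\varepsilon^{1/(4k-3)}$ and using Lemma 1 proves the second claim.

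**Step 3: Even moments for general laws.** Put $M=\lceil\log(1/\varepsilon)/\log\log(1/\varepsilon)\rceil$ and $n=\lfloor M/16\rfloor$, so that $M\log M\sim\log(1/\varepsilon)$. By (11), $|\Delta^{(j)}|\le C^{j+1}$ on $[0,T]$ for all $j$. In particular $\Delta$ is uniformly Lipschitz, which gives $\|\Delta\|_\infty\le C\varepsilon^{2/3}$. The Taylor polynomial $P$ of $\Delta$ at $0$ of degree $M-1$ therefore satisfies, on $[0,T]$,
$$\|P\|_\infty\le C\varepsilon^{2/3}+C^M/M!\le M^{-M/2}.$$
Iterating Markov's inequality $\|P'\|_\infty\le(2M^2/T)\|P\|_\infty$ gives $|\Delta^{(j)}(0)|\le C^MM^{-M/4}$ for $j\le2n$. On the other hand,
$$\Delta^{(2j)}(0)=\bar\mu_0\int(b_x^2+p_\kappa)^j\,d(\rho_1-\rho_2).$$
Since $\kappa$ is an affine function of $b_x^2+p_\kappa$, the first $n$ moments of $\rho_1-\rho_2$ are bounded by $C^MM^{-M/4}\le n^{-n}$. All its moments are bounded by $1$. Expanding $sF_i(s)$ in powers of $1/s$ gives $D(n)\le n^{-n}$. By (18),
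$$|g_{2j}|\le2n^{1-n/2}\qquad(2j\le n).$$

**Step 4: All moments.** We claim that, for an absolute constant $C_1$ and large $n$,
$$|g_j|\le j!\,(C_1/n)^{j+1}\qquad\text{for all }j\ge0. \tag{19}$$
Extend $g$ evenly to $[-1,1]$. Its moments of order at most $n$ on this interval are bounded by $4n^{1-n/2}$. Moreover $g_j=\int_{-1}^1x_+^jg$, where $x_+^j=x^j\mathbf 1_{x>0}$.

Let $E_n(f)$ be the $L^1(-1,1)$ distance from $f$ to the polynomials of degree at most $n$. Jackson's theorem [18, Chapter 7] gives $E_n(f)\le C_0\operatorname{TV}(f)/n$, where $\operatorname{TV}$ denotes total variation. Subtracting a polynomial first shows that $E_n(f)\le(C_0/n)E_{n-1}(f')$ for absolutely continuous $f$. Iterating, we obtain
$$E_n(x_+^j)\le j!\,(2C_0/n)^{j+1}\qquad(j\le n/4).$$
A best approximant has $L^1$ norm at most $2$. Expanding it in Legendre polynomials shows that the absolute values of its monomial coefficients sum to at most $C^n$. Its integral against $g$ is thus bounded by $4C^nn^{1-n/2}\le n^{-j-1}$. Since $|g|\le1$, (19) follows for $j\le n/4$.

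For $j>n/4$, the bound $j!\ge(j/e)^j$ shows that the right side of (19) is at least $1$ once $C_1\ge8e$. So (19) holds for these $j$ as well.

**Step 5: Conclusion.** Let $f$ be bounded and 1-Lipschitz on $\mathbb R$. Fix a Schwartz function $K$ of integral $1$ whose Fourier transform is supported in $[-1,1]$, and let $f_q=f*(qK(q\,\cdot))$. Then $f_q$ is entire of exponential type at most $q$, with $\|f-f_q\|_\infty\le C/q$ and $\|f_q'\|_\infty\le C$.

Bernstein's inequality $\|u'\|_\infty\le q\|u\|_\infty$ for such functions gives $\|f_q^{(j+1)}\|_\infty\le Cq^j$. The function $\psi$ associated with $f_q$ in (17) therefore satisfies $|\psi^{(j)}|\le Cq^j$ on $\mathbb R$. Take $q=n/(2C_1)$ and expand $\psi$ at $0$. By (19),
$$\Big|\int f_q\,d(\nu_1-\nu_2)\Big|\le C\sum_{j\ge0}q^j(C_1/n)^{j+1}\le\frac Cn.$$
Hence $\mathcal W_1(\nu_1,\nu_2)\le C/n$. ∎

**Theorem 3 (Optimal learning rates).** *Let $r_N=N^{-1/(8k-6)}$ if $\mathcal C=\mathcal P_k$, and $r_N=\log\log N/\log N$ if $\mathcal C=\mathcal P$. The following hold for large $N$.*

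*1) Procedure a) satisfies $\sup_{\nu\in\mathcal C}\mathbb E\,\mathcal W_1(\hat\nu,\nu)\le Cr_N$.*

*2) Every estimator based on the full path $(\tilde X_t)_{t\in[0,T]}$ satisfies $\sup_{\nu\in\mathcal C}\mathbb E\,\mathcal W_1(\hat\nu,\nu)\ge cr_N$, even when $c_\alpha$, $\sigma$ and $\mu_0$ are known.*

*3) Uniformly over $\mathcal P\times\mathcal Z$, and for every $0<a<1/2$, procedure b) satisfies*
$$\mathbb E\,\mathcal W_1(\hat\nu,\nu)\le C\frac{\log\log N}{\log N},\qquad \mathbb E|\hat c_\alpha-c_\alpha|\le C_aN^{-a}.$$

*Proof.* **Step 1: Upper bounds.** The states have uniformly bounded fourth moments, so
$$\mathbb E\|\tilde X-\bar x\|_{\mathbb T}^2+\mathbb E\|\tilde V-V\|_{\mathbb T}^2\le C/N.$$
Let $\varepsilon$ be the $L^2$ distance between the fitted and true means. In procedure b), add the corresponding distance between the variances. On the grid, the fit differs from the truth by at most twice the sampling error. All model curves are uniformly Lipschitz and $N_T\ge\sqrt N$, so $\mathbb E\varepsilon^2\le C/N$.

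Part 1 now follows from Proposition 4. For $\mathcal P_k$, use Jensen's inequality. For $\mathcal P$, use $\mathcal W_1\le1$ and $\mathbb P(\varepsilon>N^{-1/4})\le CN^{-1/2}$.

For part 3, Proposition 1 bounds each derivative of the model curves uniformly over $\mathcal P\times\mathcal Z$. The interpolation inequality $\|f\|_{C^3}\le C_l\|f\|^{1-4/l}\|f\|_{H^l}^{4/l}$, with $l$ large, shows that the fitted and true curves are within $C_a\varepsilon^{2a}$ in $C^3$. By (16) and compactness of $\mathcal Z$, the errors in $c_\alpha$ and $\bar\mu_0$ are at most $C_a\varepsilon^{2a}$. This proves the bound for $\hat c_\alpha$.

Since $\rho$ depends only on $\nu$, the mean in (11) is uniformly Lipschitz in $(c_\alpha,\bar\mu_0)$. The mean generated by $\hat\nu$ at the *true* $(c_\alpha,\bar\mu_0)$ is therefore within $C\varepsilon^{1/2}$ of $\bar x$. Proposition 4 then applies as before.

**Step 2: An information bound.** Suppose that $\nu_1$ and $\nu_2$ have a coupling with $|\theta-\theta'|\le h$. Let $m^1(\theta)$ and $m^2(\theta')$ be the individual means in the two equilibria. Subtracting their equations (6) and inverting $L+p$ gives
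$$\|m^1(\theta)-m^2(\theta')\|_{H^1}\le C(h+\|\Delta\|).$$
Draw $N$ independent coupled pairs, and put $U=N^{-1}\sum_i\big(m^1(\theta_i)-m^2(\theta'_i)\big)$. Then $U_0=0$ and $\mathbb EU=\Delta$. By independence,
$$\mathbb E\|U\|_{H^1}^2\le\|\Delta\|_{H^1}^2+C(h+\|\Delta\|)^2/N.$$

Given the pairs, each empirical mean is a deterministic path plus $N^{-1}\sum_iY^{(i)}$. This last process has drift coefficient $\beta$ and volatility $\sigma/\sqrt N$, and its law does not depend on the altruism levels. By the Cameron–Martin formula, the conditional Kullback–Leibler divergence equals $N\|\dot U-\beta U\|^2/(2\sigma^2)$. By joint convexity of the divergence, the two laws of $\tilde X$ satisfy
$$\mathrm{KL}\le C\big(N\|\Delta\|_{H^1}^2+h^2\big). \tag{20}$$
If this is at most $1/2$, Pinsker's inequality and Le Cam's two-point bound [19, Chapter 2] show that any estimator has risk at least $\mathcal W_1(\nu_1,\nu_2)/4$ at one of the two laws.

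**Step 3: Lower bound for $\mathcal P_k$.** By invariance of domain, there are two distinct laws in $\mathcal P_k$ with the same $2k-2$ numbers $\int x^{2j}\eta$, $0\le j\le2k-3$. Fix such a pair, and let $\nu_1,\nu_2$ be their images under $\theta\mapsto h\theta$. Then $\mathcal W_1(\nu_1,\nu_2)=ch$, and every coupling has $|\theta-\theta'|\le h$.

By (12), this scaling replaces $\eta(x)$ by $\eta(x/h)$. So $g$ is supported in $[0,h]$ and $g_{2j}=0$ for $j\le2k-3$. Expanding the kernel in (13) gives $|\Phi_1-\Phi_2|\le(h/\omega)^{4k-3}$ for all $\omega>0$. Since $\omega^2F(\omega^2)=(1+\omega^{-1}\tan\Phi)^{-1}$ and $0\le\tan\Phi\le1/\omega$, we get
$$|F_1(s)-F_2(s)|\le Ch^{4k-3}s^{-2}\qquad(s\ge s_1).$$
By (10), $\ell_j|\langle\Delta,e_j\rangle|\le Ch^{4k-3}|d_j|/\ell_j$. The function $\Delta$ lies in the domain of $L$, and $(d_j/\ell_j)$ is square summable. Hence $\|\Delta\|_{H^1}\le C\|L\Delta\|\le Ch^{4k-3}$. Taking $h$ to be a small multiple of $N^{-1/(8k-6)}$ in (20) proves the bound.

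**Step 4: Lower bound for $\mathcal P$.** Let $n=\lceil\log N/\log\log N\rceil$ and $h=1/(2n+1)$. For $a\in\mathbb R^{n+1}$ with $\sum_i|a_i|=1$, define
$$\nu_a=\sum_{i=0}^n\big(a_i^+\delta_{2ih}+a_i^-\delta_{(2i+1)h}\big).$$
The first $n$ derivatives of the equilibrium mean at $t=0$ are continuous in $a$. By the Borsuk–Ulam theorem, they coincide for some pair $\nu_a,\nu_{-a}$.

These two laws have disjoint supports in $h\mathbb Z$ and admit a coupling with $|\theta-\theta'|=h$, so their distance is $h$. Taylor's theorem and $|\Delta^{(j)}|\le C^{j+1}$ give $\|\Delta\|_{H^1}\le C^n/n!=N^{-1+o(1)}$. The right side of (20) thus tends to zero, and the worst-case risk is at least $h/4$. ∎

*Remark IV.1.* For identical agents, $k=1$, the rate is $N^{-1/2}$. For $k\ge2$ it is slower than the rate $N^{-1/(4k-2)}$ for ordinary mixtures [11], [12]. The reason is that the phase (13) is built from the even moments of $\eta$ alone. As Step 3 shows, the slower rate is forced by populations in which everyone is nearly selfish.

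## V. Conclusion and Future Work

In a linear-quadratic MI-MFG with a common labor cost, one equilibrium mean path determines an arbitrary altruism distribution, and the variance path supplies the labor cost when it is unknown. We found the exact number of readings needed for $k$ levels and the minimax rates for learning from an empirical mean. We also gave a necessary and sufficient condition in higher dimensions, and showed that state paths determine the joint law of altruism and labor cost.

Several questions remain. Our estimators are defined by global minimization, and we make no claim about their computational cost. The lower bounds concern the empirical mean, so they do not rule out faster learning from richer data. Our samples consist of independent agents playing the mean field equilibrium; exact finite-player equilibria and non-quadratic costs would require further arguments.
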